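# Sharp mixing time of the heat-bath dynamics for the critical mean field random-cluster model with q = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-cluster model is a distribution on the subgraphs of a graph, with an edge parameter $p$ and a cluster weight $q$. On the complete graph $K_n$, Blanca showed that its heat-bath dynamics mixes in $O(n^2\log n)$ steps when $q>1$ and $p<\min\{p_c,2/n\}$. He conjectured that in the Ising case $q=2$, where $p_c=2/n$, the mixing time remains $\tilde O(n^2)$ at and beyond the critical point.

We prove this conjecture for $p=\Theta(1/n)$. For $q=2$ and $p=\lambda/n$, the dynamics mixes in $O(n^2\log^2 n)$ steps, uniformly for $\lambda$ in any compact subset of $(0,\infty)$. The second logarithm cannot be removed: at $\lambda=2$ the mixing time is $\Theta(n^2\log^2 n)$ and the relaxation time is $\Theta(n^2\log n)$. Earlier upper and lower bounds at this point were a power of $n$ apart.

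## 1 Problem and Motivation

The *random-cluster model* of Fortuin and Kasteleyn [13] gives a subset $\omega$ of the edge set $E$ of a graph the probability

$$\pi(\omega)\propto p^{|\omega|}(1-p)^{|E|-|\omega|}q^{c(\omega)},$$

where $c(\omega)$ counts connected components. The case $q=2$ is the graphical representation of the Ising model.

We work on $K_n$, the *mean field* case, and write $N=\binom n2$ and $p=\lambda/n$. For $q=2$, a giant component appears as $\lambda$ crosses $2$ [6]. Markov chains typically slow down at such a critical point. We determine the size of this slowdown for the basic local chain.

### 1.1 The heat-bath dynamics

One step from $\omega$ has two parts:

1. Pick a uniformly random edge $e$.
2. Move to $\omega\cup\{e\}$ with probability $p_e$, and to $\omega\setminus\{e\}$ otherwise.

Here $p_e$ is the $\pi$-probability that $e$ is present given all other edges. For $q=2$ it equals $p$ if the ends of $e$ are connected in $\omega\setminus\{e\}$, and $p/(2-p)$ if they are not. The transition matrix $P$ is reversible with respect to $\pi$.

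## 2 Background and Related Work

### 2.1 Markov chain convergence

The *mixing time* $t_{mix}$ is the least $t$ with $\max_\omega\|P^t(\omega,\cdot)-\pi\|_{\rm TV}\le 1/4$. The *relaxation time* $t_{rel}$ is the inverse of the spectral gap of $P$. See [18] for background.

Using the same edge and the same uniform random number in all copies of the chain preserves inclusion. Under this *monotone coupling*, the worst-case distance from $\pi$ is at most the probability that the copies started from $E$ and $\emptyset$ have not met.

Our proofs use the continuous-time chain $P_t=e^{tN(P-I)}$, which makes a Poisson$(Nt)$ number of steps by time $t$. With $D_ef(\omega)=f(\omega\cup\{e\})-f(\omega\setminus\{e\})$, its Dirichlet form is

$$\mathcal E(f,g)=\sum_e \mathrm E\big[p_e(1-p_e)\,D_ef\,D_eg\big].$$

Expectations are taken in equilibrium. We write $\mathcal E(f)=\mathcal E(f,f)$ and $\mathrm{Ent}(F)=\mathrm E[F\log(F/\mathrm EF)]$. For $F\ge0$ and $F_t=P_tF$,

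$$\tfrac{d}{dt}\mathrm EF_t^2=-2\mathcal E(F_t),\qquad \tfrac{d}{dt}\mathrm{Ent}(F_t)=-\mathcal E(F_t,\log F_t).\tag{1}$$

### 2.2 Previous Work

Blanca [3] obtained the bound $O(n^2\log n)$ for $q>1$ and $p<\min\{p_c,2/n\}$ by a direct coupling argument. He conjectured the bound $\tilde O(n^2)$ for $q=2$ and all $p$.

Outside that range, mean field bounds have come from comparison with cluster dynamics, following Ullrich [22]. Blanca and Sinclair [4] analyzed the Chayes–Machta dynamics. For $q=2$ and fixed $\lambda\ne2$, their result gives $\tilde O(n^4)$ for the heat-bath dynamics. Blanca, Sinclair and Zhang [5] reduced the loss in the comparison to $O(n^3\log^2n)$, which gives $\tilde O(n^3)$ there.

At $q=\lambda=2$, Long, Nachmias, Ning and Peres [19] proved that the Swendsen–Wang dynamics mixes in $\Theta(n^{1/4})$ steps. The resulting heat-bath bound recorded in [3] is $O(n^{17/4}\log n)$. The comparison in [5] would give $\tilde O(n^{13/4})$ from the same estimate for the Chayes–Machta dynamics.

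For $q=2$, Guo and Jerrum [16] proved polynomial mixing on every graph. Feng, Guo and Zhang [12] recently conjectured that the general bound cannot be made near-linear, with the mean field exponent $1/4$ as one piece of evidence. Theorem 1 below shows that this exponent does not carry over to the heat-bath dynamics on $K_n$. It says nothing about other graphs.

Our proof exploits the fact that large critical clusters change much faster than individual edges. Deng, Garoni and Sokal [9] observed this numerically and called it *critical speeding-up*. For critical random graphs, the related noise sensitivity was studied by Roberts and Şengül [21] and by Lubetzky and Peled [20].

## 3 Approach and Uniqueness

### 3.1 Results

**Theorem 1.** *Let $q=2$ and $\Lambda>1$. There is a constant $C$ such that, for all large $n$ and all $p=\lambda/n$ with $\lambda\in[1/\Lambda,\Lambda]$, the heat-bath dynamics on $K_n$ satisfies*

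$$t_{mix}\le Cn^2\log^2n\qquad\text{and}\qquad t_{rel}\le Cn^2\log n .$$

**Theorem 2.** *Let $q=2$ and $p=\lambda/n$, and fix $\eta>0$. If $|\lambda-2|\le n^{-\eta}$, then $t_{mix}=\Theta(n^2\log^2n)$. If $|\lambda-2|\le n^{-1/2}$, then $t_{rel}=\Theta(n^2\log n)$.*

Thus, for $q=2$, the theorem of [3] extends through the phase transition at the cost of one logarithm, and this cost is necessary at $p=2/n$. For fixed $\lambda<2$ the bound of [3] is smaller than ours, and we do not claim sharpness for fixed $\lambda>2$. We do not treat $q\ne2$, or $\lambda$ tending to $0$ or $\infty$.

### 3.2 Methods

Throughout, $n$ is large. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\Lambda$ unless we say otherwise. A function is *symmetric* if it is invariant under permutations of the vertices. The semigroup $P_t$ preserves symmetry. Put

$$z=-\log(1-p),\qquad \beta=z(n+1)/2=\lambda/2+O(1/n).$$

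**Spins.** We use the Edwards–Sokal coupling [11]. Give each component $\mathcal C$ of $\omega\sim\pi$ an independent uniform sign $\sigma_{\mathcal C}$. Let $a$ and $b=n-a$ be the numbers of plus and minus vertices, and let $\theta=(a-b)/n$. The law of $a$ is $\mu(a)\propto\binom nae^{-zab}$. Given the vertex signs $\sigma$, the graph $\omega$ consists of independent copies of $G(a,p)$ and $G(b,p)$ on the two sign classes.

A subscript $\sigma$ denotes conditioning on $\sigma$. Let $\mathcal E_\sigma(f,g)=p(1-p)\sum_e\mathrm E_\sigma[D_efD_eg]$, summed over edges inside the classes. Since $p_e(1-p_e)\ge p(1-p)/2$,

$$\mathrm E\,\mathcal E_\sigma(f)\le2\mathcal E(f),\qquad \mathrm E\,\mathcal E_\sigma(F,\log F)\le 2\mathcal E(F,\log F).\tag{2}$$

We use the Poincaré, log-Sobolev and modified log-Sobolev inequalities for products of Bernoulli$(p)$ measures [10, 17]. The log-Sobolev factor is $\log\frac{1-p}{p}/(1-2p)$, so

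$$\mathrm{Var}_\sigma f\le\mathcal E_\sigma(f),\qquad \mathrm{Ent}_\sigma(f^2)\lesssim\log n\,\mathcal E_\sigma(f),\qquad \mathrm{Ent}_\sigma (F)\le\mathcal E_\sigma(F,\log F).\tag{3}$$

**The magnetization.** Let $V(x)=\operatorname{artanh}x-\beta x$. If $\beta>1$, let $\theta_*$ be its positive root and put $\gamma=\theta_*^2$. Otherwise put $\theta_*=0$ and $\gamma=\beta-1$. Then $\theta_*\le1-c$ and $|\gamma|\asymp|\beta-1|$. The power series of $\operatorname{artanh}$ gives

$$\frac{V(x)}{x(x^2-\gamma)}\ge\frac13,\tag{4}$$

and this ratio is $O(1)$ when $|x|$ is bounded away from $1$. Define

$$\theta_0=\max\{|\gamma|^{1/2},n^{-1/4}\},\qquad s(x)=\tfrac12\sqrt{x^2+\theta_0^2},\qquad u(x)=\frac{x(x^2-\gamma)}{s(x)},$$

$$W(x)=n\int_{\theta_*}^{|x|}V,\qquad W_0=W(0),\qquad d(\ell)=\operatorname{dist}(\ell,\{0,W_0\}).$$

On $[-1,1]$ we have $2\le s^{-2}\le4\sqrt n$, $|u|\lesssim s^2$ and $|u'|\lesssim s$. Moreover,

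$$|az-1|+|bz-1|\lesssim s(\theta).\tag{5}$$

**Lemma 3.**

*(a) $\mu(a+1)/\mu(a)=\exp\big(-2V(\frac{2a+1-n}{n+1})\big)$, and $-\log\mu(a)=W(\theta)+O(\log n)$.*

*(b) $0\le W(x)\lesssim n(x^4+\gamma^2)$, and $W(x)\gtrsim nx^4$ if $x^2\ge2|\gamma|$. Also $d(W(x))\lesssim1+nu(x)^2$.*

*(c) On $\{a\ge n/2\}$ the law $\mu$ is unimodal. Let $a_*$ be a mode and $\xi=\sqrt n/\theta_0$. Then $\sum_{i\ge j}\mu(i)\lesssim\xi\mu(j)$ for $j\ge a_*$, and $\sum_{n/2\le i\le j}\mu(i)\lesssim\xi\mu(j)$ for $n/2\le j\le a_*$.*

*Proof.* Part (a) follows from the formula for $\mu$ and Stirling's formula.

For (b), integrate (4) and the matching upper bound, noting that $W\asymp n$ near $|x|=1$. This gives $W\asymp n(x^2-\gamma)^2$ if $\gamma>0$, and $W\asymp nx^2(x^2+|\gamma|)$ if $\gamma\le0$. The first two claims follow.

If $x^2+|\gamma|\le n^{-1/2}$, then $W\lesssim1$. Otherwise $s^2\lesssim x^2+|\gamma|$. In that case $nu^2\gtrsim W$ when $x^2\ge\gamma/4$, while $nu^2\gtrsim nx^2\gamma\gtrsim W_0-W\ge0$ when $x^2<\gamma/4$.

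For (c), unimodality follows from (a) and (4). Suppose $x\ge0$ is at distance at least $\xi/n$ from both $0$ and $\theta_*$. Then

$$x|x^2-\gamma|\gtrsim\max\{(\xi/n)^3,\ |\gamma|\xi/n\}\gtrsim1/\xi.$$

So, moving away from $a_*$, the law $\mu$ drops by a factor $e^{-c/\xi}$ at all but $O(\xi)$ steps. ∎

**Component counts.** The expected number of components of size $k$ in $G(m,p)$ is

$$\nu_k(m)=\binom mk\kappa_k\,e^{-zk(m-k)},\qquad \kappa_k=\Pr[G(k,p)\text{ is connected}].$$

We also use this formula for real $m\ge k$.

**Lemma 4.** *If $m\asymp n$, $k=O(\sqrt n)$ and $k(mz-1)^2=O(1)$, then $\nu_k(m)\asymp nk^{-5/2}$.*

*Proof.* By Cayley's formula, $(1-p)^{k^2/2}\le\kappa_k/(k^{k-2}p^{k-1})\le1$. Stirling's formula then gives $\nu_k(m)\asymp nk^{-5/2}(mze^{1-mz})^k$. The last factor is $\asymp1$. ∎

### 3.3 Proof Overview

By (3), the edges relax quickly once $\sigma$ is fixed. For symmetric functions, the only variable left is $\theta$. This is a two-scale decomposition in the spirit of [15].

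To move $\theta$ we flip the sign of a component of size at most $s^{-2}$, which leaves $\omega$ unchanged. The price is a covariance with the number of vertices in such components. Bounding that covariance through the variance would lose a power of $n$. Section 3.4 uses noise sensitivity to reduce the loss to $\log n$.

From this estimate we derive a drift inequality in Section 3.5, using an antisymmetric function as in the method of exchangeable pairs [7]. Section 3.6 combines it with a local Poincaré inequality, following the pattern of [2]. Section 3.7 proves Theorem 1 by a variant of the spectral profile method [14].

Section 3.8 proves the lower bounds. The slow observable is a truncated form of $\sum_{\mathcal C}|\mathcal C|^{1/2}$. Halving its deviation from equilibrium takes time of order $\log n$, and we iterate this over order $\log n$ scales.

### 3.4 A covariance bound for near-critical random graphs

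In this section, $n^{-1/4}/2\le s\le1$, $K=s^{-2}$, and $m\le n$ satisfies $mz\le1+As$. Constants may depend on $A\ge1$. For a vertex $v$ with component $\mathcal C_v$, put

$$\chi_v=\min\{1,|\mathcal C_v|/K\}.$$

**Lemma 5.** *Let $\omega\sim G(m,p)$, and obtain $\omega'$ by resampling each edge independently with probability $\delta\in[0,1]$. Put $Q=\sum_v\chi_v(\omega)\chi_v(\omega')$. Then*

$$\mathrm E\sum_v\chi_v\lesssim ns\qquad\text{and}\qquad \mathrm E\exp\big(c(s+\delta)^2Q^2/n\big)\le\exp(Cns^4).$$

*Proof.* We use a ghost field, as in [1]. Mark each vertex independently with probability $s^2$, and let $U$ be the union of the components of $\omega$ containing a mark. Define $U'$ from $\omega'$ with independent marks.

We have $\Pr[v\in U\mid\omega]\ge\chi_v/2$, and hence $Q\le4\mathrm E[\,|U\cap U'|\mid\omega,\omega']$. By Jensen's inequality, it suffices to prove the two bounds for $|U|$ and $|U\cap U'|$.

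*Step 1: the size of $U$.* Choose a large constant $A_1$ and then a small constant $\varepsilon_0$. Let $s\le\varepsilon\le\varepsilon_0$ and $j=\lceil A_1n\varepsilon\rceil$.

Explore $U$ from the marks, one vertex at a time. Read the edges from the $i$th processed vertex to the undiscovered vertices off row $i$ of an array of independent Bernoulli$(p)$ variables. If $|U|>j$, then more than $j$ vertices are marked or have a $1$ in the first $j$ rows. The number of such vertices is binomial, with mean at most

$$n\varepsilon^2+m(1-e^{-zj})\le n\varepsilon^2+(1+A\varepsilon)\,j\,(1-zj/4)\le(1-\varepsilon)j.$$

Chernoff's bound gives

$$\Pr[|U|>j]\le e^{-cn\varepsilon^3}.\tag{6}$$

Taking $\varepsilon=s$ yields $\mathrm E|U|\lesssim ns$. This bound is trivial if $s>\varepsilon_0$.

*Step 2: the overlap.* We claim that, for a large constant $A_2$ and every $\varepsilon\ge s$,

$$\Pr\big[(s+\delta)|U\cap U'|>A_2n\varepsilon^2\big]\le3e^{-cn\varepsilon^3}.\tag{7}$$

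The event is empty if $\varepsilon>\varepsilon_0$, and (6) covers the case $\delta\le3A\varepsilon$. So assume $\varepsilon\le\varepsilon_0$ and $\delta>3A\varepsilon$.

We may write $\omega=\omega_0\cup\omega_1$ and $\omega'=\omega_0\cup\omega_1'$ with three independent graphs. Here $\omega_1,\omega_1'\sim G(m,\delta p)$ and $\omega_0\sim G(m,p')$, where $(1-p')(1-\delta p)=1-p$. We have

$$-m\log(1-p')\le mz(1-0.9\delta)\le1-\delta/2.$$

So a component of $\omega_0$ is dominated by a Galton–Watson tree $\mathcal T$ with Poisson$(1-\delta/2)$ offspring. Its size has the Borel law, which gives $\Pr[|\mathcal T|=k]\le2k^{-3/2}e^{-k\delta^2/8}$.

Given $\omega_0$, explore $U$ as in Step 1. Now read $\omega_1$ from a Bernoulli$(\delta p)$ array, and let each discovered vertex bring in its whole $\omega_0$-component. Call a vertex *red* if it is marked or has a $1$ in the first $j$ rows. Define *blue* vertices in the same way from $U'$. The colors are independent of each other and of $\omega_0$. Each vertex receives each color with probability $x\le\varepsilon^2+j\delta p\lesssim\varepsilon\delta$.

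Let $Z$ be the total size of the $\omega_0$-components containing both colors. If $|U|,|U'|\le j$, then $|U\cap U'|\le Z$. Reveal the components of the red vertices in turn. This dominates $Z$ by a sum of independent copies of $|\mathcal T|\mathbf 1[\mathcal T\text{ has a blue vertex}]$, one for each red vertex. With $\alpha=\delta^2/16$,

$$\log\mathrm Ee^{\alpha Z}\le nx^2\alpha\,\mathrm E\big[|\mathcal T|^2e^{\alpha|\mathcal T|}\big]\lesssim n(\varepsilon\delta)^2\delta^2\delta^{-3}=n\varepsilon^2\delta .$$

Hence $\Pr[Z>Cn\varepsilon^2/\delta]\le e^{-n\varepsilon^2\delta}\le e^{-n\varepsilon^3}$. Together with (6), this proves (7).

By (7), the variable $X=(s+\delta)^2|U\cap U'|^2/n$ satisfies $\Pr[X>r]\le3e^{-c'r}$ for all $r\ge A_2^2ns^4$. Since $ns^4\ge1/16$, integrating this tail proves the lemma. ∎

**Lemma 6.** *Fix $\sigma$ and one of its classes, of size $m$ as above. Let $h=\sum_{\mathcal C}|\mathcal C|\,r(|\mathcal C|)$, summed over the components in that class. Assume $r(k)=0$ for $k\ge K$ and $|r(k+1)-r(k)|\le A/K$ for all $k\ge1$. Then, for every $f$,*

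$$\mathrm{Cov}_\sigma(f,h)^2\lesssim n\log n\;\mathcal E_\sigma(f),\tag{8}$$

$$|\mathrm{Cov}_\sigma(f^2,h)|\lesssim\big(n\log n\;\mathcal E_\sigma(f)\,\mathrm E_\sigma f^2\big)^{1/2}+K\log n\;\mathcal E_\sigma(f).\tag{9}$$

*Proof.* Joining components of sizes $i$ and $j$ changes $h$ by

$$i\,(r(i+j)-r(i))+j\,(r(i+j)-r(j)).$$

The first term vanishes if $i\ge K$ and is otherwise $O(i\min\{1,j/K\})$. The second is similar. Since $\chi_v$ is increasing in $\omega$, we get $|D_{vv'}h|\lesssim K\chi_v\chi_{v'}$.

Let $P_t^\sigma$ resample each edge inside the classes at rate one. Then $D_eP^\sigma_t=e^{-t}P^\sigma_tD_e$, and so

$$\mathrm{Cov}_\sigma(F,h)=\int_0^\infty\mathcal E_\sigma(F,P^\sigma_th)\,dt=p(1-p)\sum_e\mathrm E_\sigma[\psi_eD_eF],\tag{10}$$

where $\psi_e=\int_0^\infty e^{-t}P^\sigma_tD_eh\,dt$. Note that $|\psi_e|\lesssim K$. Put $\Gamma=p\sum_e\psi_e^2$.

Run two conditionally independent copies of this dynamics from $\omega$, for times $t$ and $t'$. The results form a pair as in Lemma 5, with $\delta=1-e^{-t-t'}$. Writing $Q_{t,t'}$ for their overlap,

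$$\Gamma\lesssim K^2\iint e^{-t-t'}\,\mathrm E_\sigma\big[Q_{t,t'}^2/n\mid\omega\big]\,dt\,dt' .$$

Also,

$$\iint\frac{e^{-t-t'}}{(s+\delta)^2}\,dt\,dt'=\int_0^\infty\frac{te^{-t}\,dt}{(s+1-e^{-t})^2}\lesssim\log n.$$

Jensen's inequality and Lemma 5 therefore give

$$\mathrm E_\sigma\exp\big(c\,\Gamma/(K^2\log n)\big)\le\exp(Cn/K^2).$$

Apply the entropy inequality $\mathrm E[f^2X]\le\mathrm{Ent}(f^2)+\mathrm Ef^2\log\mathrm Ee^X$, and then (3):

$$\mathrm E_\sigma[f^2\Gamma]\lesssim K^2\log^2n\;\mathcal E_\sigma(f)+n\log n\;\mathrm E_\sigma f^2.\tag{11}$$

In particular $\mathrm E_\sigma\Gamma\lesssim n\log n$, so (8) follows from (10) by Cauchy–Schwarz.

For (9), insert $|D_e(f^2)|\le|D_ef|(2|f|+|D_ef|)$ into (10). This bounds the covariance by $2(\mathcal E_\sigma(f)\,\mathrm E_\sigma[f^2\Gamma])^{1/2}+CK\mathcal E_\sigma(f)$. Now use (11). ∎

### 3.5 A drift inequality

**Lemma 7.** *For every function $f$ of $\omega$,*

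$$\mathrm E\big[f^2\,nu(\theta)^2\big]\lesssim\log n\;\mathcal E(f)+\mathrm Ef^2 .$$

*Proof.* Write $s=s(\theta)$, $u=u(\theta)$ and $K=s^{-2}$. Let

$$h^\pm=\sum_{\mathcal C:\,\sigma_{\mathcal C}=\pm1}|\mathcal C|\,(1-|\mathcal C|/K)_+ .$$

By (5), Lemmas 5 and 6 apply to both classes. We first show that

$$u\,\mathrm E_\sigma[h^+-h^-]=u\sum_kk(1-k/K)_+\big(\nu_k(a)-\nu_k(b)\big)\ge cnu^2-C.\tag{12}$$

By symmetry assume $\theta\ge0$. Lemma 4 gives $\nu_k(a)\asymp nk^{-5/2}$ for $k\le K$. If $k>b$ then $\nu_k(b)=0$. Otherwise

$$\log\frac{\nu_k(a)}{\nu_k(b)}=2kV(\theta)+\zeta_k,\qquad \zeta_k=zk\theta+\sum_{i<k}\log\frac{1-i/a}{1-i/b}\ge0 .$$

Suppose $u\ge0$. Then $V(\theta)\ge su/3$ by (4), and $ksu\lesssim1$ for $k\le K$. Hence $\nu_k(a)-\nu_k(b)\gtrsim ksu\,\nu_k(a)$. The sum in (12) is then at least $cnsu\sqrt K=cnu$.

Suppose $u<0$. Then $\theta<\theta_*$, so $b\gtrsim n$ and $\zeta_k\lesssim k^2\theta/n$. Using $e^x-1\ge x$,

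$$\nu_k(b)-\nu_k(a)\ge\nu_k(a)\big(\tfrac23ks|u|-\zeta_k\big).$$

The sum in (12) is therefore at most $-cn|u|+C\theta K^{3/2}$. Since $|u|\theta K^{3/2}\lesssim1$, (12) holds in this case too.

Now let $w(x,k)=u(x)\,k\,(1-ks(x)^2)_+$ and

$$H=\sum_{\mathcal C}\sigma_{\mathcal C}\;w\big(\theta-\sigma_{\mathcal C}|\mathcal C|/n,\ |\mathcal C|\big).$$

The first argument of $w$ does not depend on $\sigma_{\mathcal C}$. Thus $\mathrm E[H\mid\omega]=0$, and so $\mathrm E[f^2H]=0$.

Only components of size at most $4\sqrt n$ contribute to $H$. They shift the first argument by at most $4n^{-1/2}=o(s)$. Also $|\partial_xw(x,k)|\lesssim s(x)\,k\,\mathbf 1[ks(x)^2\le1]$. Therefore

$$|H-u(h^+-h^-)|\lesssim\frac sn\sum_{|\mathcal C|\le2K}|\mathcal C|^2\lesssim\frac1{ns}\sum_v\chi_v .$$

Here $\sum_v\chi_v=n-h^+-h^-$, and its conditional mean is $O(ns)$ by Lemma 5.

Put $G=\mathrm E_\sigma f^2$ and $\Delta=|\mathrm{Cov}_\sigma(f^2,h^+)|+|\mathrm{Cov}_\sigma(f^2,h^-)|$. Combining $\mathrm E[f^2H]=0$ with (12) and $1/(ns)\le n^{-1/2}$ gives

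$$\mathrm E[nu^2G]\lesssim\mathrm E\big[(|u|+n^{-1/2})\Delta\big]+\mathrm EG .$$

Since $|u|+n^{-1/2}\lesssim1/K$, inequality (9) gives

$$(|u|+n^{-1/2})\Delta\lesssim\big((nu^2+1)G\cdot\log n\,\mathcal E_\sigma(f)\big)^{1/2}+\log n\,\mathcal E_\sigma(f).$$

Use the AM–GM inequality to absorb the term $nu^2G$ into the left side, and apply (2). ∎

### 3.6 A Poincaré inequality

**Lemma 8.** *Every symmetric $f$ satisfies $\mathrm{Var}f\lesssim\log n\;\mathcal E(f)$.*

*Proof.* By symmetry, $g(a)=\mathrm E_\sigma f$ and $\mathcal E_a=\mathcal E_\sigma(f)$ depend only on $a$, and $g(a)=g(n-a)$. A subscript $a$ denotes conditioning on $a$.

Let $T_k^\pm$ count the components of size $k$ and sign $\pm$. Flipping a component preserves the joint probability of $(\omega,\sigma)$. Hence

$$\mu(a)\,\mathrm E_a[fT_k^-]=\mu(a+k)\,\mathrm E_{a+k}[fT_k^+].$$

Dividing by the same identity for $f=1$ gives

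$$g(a+k)-g(a)=\frac{\mathrm{Cov}_a(f,T_k^-)}{\nu_k(n-a)}-\frac{\mathrm{Cov}_{a+k}(f,T_k^+)}{\nu_k(a+k)} .\tag{13}$$

Let $R\ge2$ be a constant to be chosen, and put

$$I=\big\{a:\ |\theta|\le\min\{R\theta_0,(1+\theta_*)/2\}\big\},\qquad K=s(0)^{-2}=4/\theta_0^2.$$

Note that $a_*\in I$. In Steps 1 and 2, constants may depend on $R$.

For $a$ within distance $3K$ of $I$, we have $a,b\asymp n$ and $|az-1|+|bz-1|\lesssim\theta_0$. So Lemmas 4 and 6 apply there at scale $K$. By Lemma 3(a), in this range $\mu(a+1)/\mu(a)=e^{O(\theta_0^3)}$. Thus $\mu$ changes by a bounded factor over distances $O(K)$. With $\bar{\mathcal E}_j=K^{-1}\sum_{|a-j|\le3K}\mathcal E_a$, (2) gives

$$\sum_{j\in I}\mu(j)\bar{\mathcal E}_j\lesssim\mathcal E(f).\tag{14}$$

*Step 1: smoothing.* Let $B(i)=(1-|i|/K)_+$ and $m_0=\lfloor n/2\rfloor$. For $i\in\mathbb Z$ and $k\ge1$, put $c_{i,k}=kB(i)B(k)\nu_k(m_0)$. By Lemma 4, $M:=\sum_{i,k}kc_{i,k}\asymp nK^{3/2}$. Define

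$$\bar g(j)=\frac1M\sum_{i,k}c_{i,k}\sum_{l=0}^{k-1}g(j+i+l).$$

This is an average of values of $g$ within distance $2K$ of $j$.

Since $|D_eT_1^\pm|\le2$, (3) gives $\mathrm{Var}_aT_1^\pm\lesssim n$. So (13) with $k=1$ yields $(g(a+1)-g(a))^2\lesssim(\mathcal E_a+\mathcal E_{a+1})/n$. As $K^2\lesssim n$, for $j\in I$ we obtain

$$(g(j)-\bar g(j))^2\lesssim\bar{\mathcal E}_j .\tag{15}$$

Next, telescoping and (13) give

$$M\big(\bar g(j+1)-\bar g(j)\big)=\sum_{i,k}c_{i,k}\big(g(j+i+k)-g(j+i)\big)=\sum_{|a-j|\le2K}\mathrm{Cov}_a(f,h_a^--h_a^+).$$

Here $h_a^\pm=\sum_kk\,r_a^\pm(k)\,T_k^\pm$, with

$$r_a^-(k)=B(a-j)B(k)\frac{\nu_k(m_0)}{\nu_k(n-a)},\qquad r_a^+(k)=B(a-k-j)B(k)\frac{\nu_k(m_0)}{\nu_k(a)} .$$

For $m\in\{a,n-a\}$, the ratio $\nu_k(m_0)/\nu_k(m)$ equals $e^{zk(m-m_0)}\binom{m_0}k/\binom mk$. This expression is $1$ at $k=0$. When $k\le K$ increases by one, its logarithm changes by

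$$\int_{m_0}^m\Big(z-\frac1{x-k}\Big)dx=O(n\theta_0)\cdot O(\theta_0/n)=O(1/K).$$

So $r_a^\pm$ satisfy the hypotheses of Lemma 6. By (8) and Cauchy–Schwarz,

$$(\bar g(j+1)-\bar g(j))^2\lesssim\frac{K^2\,n\log n}{M^2}\,\bar{\mathcal E}_j\lesssim\frac{\log n}{\xi^2}\,\bar{\mathcal E}_j ,\tag{16}$$

since $\xi^2=nK/4$.

*Step 2: inside $I$.* Let $g_0=\bar g(a_*)$ and $\tilde g=\bar g-g_0$. In the next display, sums run over the interval $I\cap\{a\ge n/2\}$. Telescope $\tilde g^2$ from $a_*$, and use Lemma 3(c) and Cauchy–Schwarz:

$$\sum\mu\tilde g^2\lesssim\xi\sum_j\mu(j)\,\big|\tilde g(j+1)^2-\tilde g(j)^2\big|\lesssim\xi\Big(\sum_j\mu(j)\big(\bar g(j+1)-\bar g(j)\big)^2\Big)^{1/2}\Big(\sum\mu\tilde g^2\Big)^{1/2}.$$

By (14) and (16), $\sum\mu\tilde g^2\lesssim\log n\,\mathcal E(f)$. Now (15), the symmetry $g(a)=g(n-a)$, and (3) give

$$\mathrm E\big[(f-g_0)^2;\,a\in I\big]\le C_R\log n\;\mathcal E(f).$$

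*Step 3: outside $I$.* Here $nu(\theta)^2\ge c\min\{R^4,n\}$, with $c$ independent of $R$. Lemma 7 applied to $f-g_0$ gives

$$\mathrm E\big[(f-g_0)^2;\,a\notin I\big]\le CR^{-4}\big(\log n\;\mathcal E(f)+\mathrm E(f-g_0)^2\big),$$

with $C$ independent of $R$. Choose $R$ so that $CR^{-4}\le1/2$, and add the last two displays. ∎

### 3.7 Proof of Theorem 1

Say that $F$ *has level $\ell$* if it is symmetric, $0\le F\le e^\ell$, and $\mathrm EF\le1$. Let $C_0\ge200$ be a large constant.

**Lemma 9.** *If $F$ has level $\ell\ge0$ and $D=d(\ell)\ge C_0\log n$, then $\mathrm E(P_tF)^2\le e^{\ell-D/10}$ for $t\ge C\log n$.*

*Proof.* Write $F_t=P_tF$. Consider a time at which $\mathrm EF_t^2>e^{\ell-D/10}$, and put $f=F_t/\|F_t\|_2$. Then $f^2\le e^{\ell+D/10}$. By Jensen's inequality,

$$\mathrm{Ent}(f^2)\ge-2\log\mathrm Ef\ge\ell-D/10.$$

Let $\rho$ be the law of $(\omega,\sigma)$ reweighted by $f^2$, and write $W=W(\theta)$. By symmetry, $\mathrm E_\sigma f^2\le1/\mu(a)$. The chain rule for entropy, (2), (3) and Lemma 3(a) give

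$$\mathrm{Ent}(f^2)=\mathrm E\,\mathrm{Ent}_\sigma(f^2)+\mathrm E_\rho\log\mathrm E_\sigma f^2\le\mathrm E_\rho W+C\log n\,(1+\mathcal E(f)).$$

In the other direction, Lemma 3(a) and the bound on $f^2$ give

$$\rho(W>\ell+D/5)\le n^Ce^{-D/10}\le n^{-2}.$$

As $W\lesssim n$, it follows that $\mathrm E_\rho(W-\ell-D/5)_+\le1$. Therefore

$$\mathrm E_\rho|W-\ell|\le D/5+2+\mathrm E_\rho[\ell+D/5-W]\le D/2+C\log n\,(1+\mathcal E(f)).$$

The function $d$ is 1-Lipschitz. By Lemmas 3(b) and 7,

$$D\le\mathrm E_\rho\, d(W)+\mathrm E_\rho|W-\ell|\le D/2+C\log n\,(1+\mathcal E(f)).$$

For large $C_0$ this forces $\mathcal E(f)\gtrsim D/\log n$. By (1), $\log\mathrm EF_t^2$ decreases at rate $2\mathcal E(f)$. It is at most $\ell$ initially, so the lemma follows. ∎

*Proof of Theorem 1.* Start from $E$ or $\emptyset$. The initial density has level $\ell=O(n^2\log n)$. We repeatedly run the chain and then discard a little mass. If $\mathrm EF^2\le e^{\ell'}$, then setting $F$ to zero where $F>n^{10}e^{\ell'}$ discards mass at most $n^{-10}$.

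While $\ell>3C_0\log n$, we make one of two moves.

- If $d(\ell)\ge C_0\log n$, Lemma 9 and truncation lower the level to $\ell-d(\ell)/20$ in time $O(\log n)$.
- Otherwise $|\ell-W_0|<C_0\log n$. Lemma 8 gives $\mathrm E(P_tF)^2\le1+e^{\ell-ct/\log n}$. With truncation, this lowers the level by $2C_0\log n$ in time $O(\log^2n)$.

The second move occurs at most once. Under the first move, $\ell-W_0$ shrinks geometrically while $\ell>W_0$. Then $W_0-\ell$ grows geometrically while $\ell>W_0/2$. After that, $\ell$ shrinks geometrically. So there are $O(\log n)$ moves, of total duration $O(\log^2n)$.

Once $\ell\le3C_0\log n$, Lemma 8 brings the remaining function within $n^{-10}$ of its mean, in $L^2$, in further time $O(\log^2n)$. Thus at some time $T=O(\log^2n)$, the chains $X_t$ from $E$ and $Y_t$ from $\emptyset$ are both within $n^{-9}$ of $\pi$. Under the monotone coupling,

$$\Pr[X_T\ne Y_T]\le\mathrm E|X_T|-\mathrm E|Y_T|\le2Nn^{-9}.$$

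With probability $1-o(1)$, at most $2NT$ steps occur by time $T$. Hence $t_{mix}\le\lceil2NT\rceil$.

Lemma 8 and the same coupling also bound the worst-case distance at every time $t$ by $C_ne^{-ct/\log n}$, with $C_n$ independent of $t$. So the continuous-time spectral gap is at least $c/\log n$, and $t_{rel}\lesssim N\log n$. ∎

### 3.8 Proof of Theorem 2

Only the lower bounds remain. We may assume $\eta\le1/4$, and constants may now depend on $\eta$. Put

$$K=\lfloor n^{\eta/4}\rfloor,\qquad L=\log K\asymp\log n.$$

Then $|\gamma|\lesssim K^{-4}$ and $n/K^8\ge\sqrt n$. Call $\sigma$ *good* if $|\theta|\le1/K$. By Lemma 3, $\sigma$ is good with probability at least $1-e^{-cn/K^4}$.

Define

$$\varphi(k)=\sqrt k\,(1-k/K)_+,\qquad\Phi(\omega)=\sum_{\mathcal C}\varphi(|\mathcal C|),\qquad\bar\Phi(m)=\sum_k\varphi(k)\nu_k(m),$$

$$y(\omega)=\frac{2\bar\Phi(n/2)-\Phi(\omega)}L,\qquad\Gamma_\Phi=p\sum_e(D_e\Phi)^2 .$$

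We have $0\le\Phi\le n$ and

$$|\varphi(i+j)-\varphi(i)-\varphi(j)|\le3\sqrt{\min\{i,j,K\}}.$$

In particular, $|D_e\Phi|\le3\sqrt K$ and $\Gamma_\Phi\lesssim nK$.

**Lemma 10.** *There is a constant $C_*$ such that, with $\mathcal B=\{\Gamma_\Phi>C_*nL\}$, every good $\sigma$ satisfies:*

*(a) $\mathrm E_\sigma y\asymp n\theta^2$;*

*(b) $\Pr_\sigma[\mathcal B]\le e^{-cn/K^2}$;*

*(c) $\Pr_\sigma[\,|y-\mathrm E_\sigma y|\ge Y\,]\le2e^{-cLY^2/n}$ for $0<Y\le nK^{-5/2}$.*

*Proof.* (a) For $|m-n/2|\le n/(2K)$ and $k\le K$,

$$(\log\nu_k)'(m)=\sum_{i<k}\Big(\frac1{m-i}-z\Big)=O\Big(\frac k{nK}\Big),\qquad-(\log\nu_k)''(m)=\sum_{i<k}\frac1{(m-i)^2}\asymp\frac k{n^2}.$$

The square of the first quantity is $o(k/n^2)$. Hence $-\nu_k''\asymp k\nu_k/n^2\asymp k^{-3/2}/n$, by Lemma 4. Summing against $\varphi$ gives $-\bar\Phi''\asymp L/n$. Since $\mathrm E_\sigma\Phi=\bar\Phi(a)+\bar\Phi(b)$, part (a) follows.

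(b) Let $N_k$ count the vertices in components of size at least $k$. Then $\Gamma_\Phi\le9p\sum_{k\le K}N_k^2$. Apply Lemma 5 to each class with $s=k^{-1/2}$ and $\delta=0$. Markov's inequality gives

$$\Pr\nolimits_\sigma[N_k>Cn/\sqrt k]\le2e^{-n/k^2}.$$

A union bound over $k\le K$ proves (b).

(c) Let $|\alpha|\le K^{-5/2}$. Then $|\alpha D_e\Phi|\le1$, so (3) gives

$$\mathrm{Ent}_\sigma(e^{\alpha\Phi})\lesssim\alpha^2\mathrm E_\sigma[e^{\alpha\Phi}\Gamma_\Phi]\lesssim\alpha^2\big(nL+nKe^{|\alpha|n}\Pr\nolimits_\sigma[\mathcal B]\big)\mathrm E_\sigma e^{\alpha\Phi}\lesssim\alpha^2nL\,\mathrm E_\sigma e^{\alpha\Phi}.$$

Integrating in $\alpha$ (Herbst's argument [17]) gives $\log\mathrm E_\sigma e^{\alpha(\Phi-\mathrm E_\sigma\Phi)}\lesssim\alpha^2nL$. Apply Markov's inequality with $\alpha=\pm cY/n$. ∎

Let $A\ge1$ be a constant. Write $S(Y)=\{Y\le y<2Y\}$. Let $\mathcal D(Y)$ be the set of symmetric probability densities with respect to $\pi$ that are supported on $S(Y)$ and bounded by $e^{AY^2/n}$.

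**Lemma 11.** *Let $A$ be a large enough constant, and put $\tau=L/(128C_*A)$. Suppose $n/K^4\le Y\le n/K^3$ and $F\in\mathcal D(Y)$. Then $P_\tau F$ is pointwise at least a nonnegative combination of elements of $\mathcal D(Y/2)$, $\mathcal D(Y)$ and $\mathcal D(2Y)$, with total weight $1-O(A^2/L)$.*

*Proof.* Put $\ell=Y^2/n$, so $n/K^8\le\ell\le n/K^6$. Let $X_t$ be the chain with initial density $F$, and let $F_t=P_tF$.

*Step 1: $y$ moves slowly.* We use Davies' method [8]. Let $f$ vanish on $\mathcal B$, and let $6|\alpha|\sqrt K\le1$. Write $f_e^\pm$ for the values of $f$ with $e$ present and absent. Then

$$D_e(e^{\alpha\Phi}f)\,D_e(e^{-\alpha\Phi}f)=(D_ef)^2-2f_e^+f_e^-\big(\cosh(\alpha D_e\Phi)-1\big)\ge-4\alpha^2(D_e\Phi)^2f^2,$$

because $|f_e^+f_e^-|\le2f^2+2(D_ef)^2$ and $|\alpha D_e\Phi|\le1/2$. Thus

$$\mathcal E(e^{\alpha\Phi}f,e^{-\alpha\Phi}f)\ge-4C_*\alpha^2nL\,\mathrm Ef^2.$$

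Let $P_t^\dagger$ be the semigroup killed on $\mathcal B$. Differentiating the squared norm shows that $e^{\alpha\Phi}P_t^\dagger e^{-\alpha\Phi}$ has norm at most $e^{4C_*\alpha^2nLt}$ on $L^2(\pi)$.

Let $S'$ be either $\{y<Y/2\}$ or $\{y\ge4Y\}$. The values of $\Phi$ on $S'$ and on $S(Y)$ are separated by at least $LY/2$. Take $|\alpha|=Y/(16C_*n\tau)$, with the appropriate sign. For $t\le\tau$,

$$\mathrm E\big[\mathbf 1_{S(Y)}P_t^\dagger\mathbf 1_{S'}\big]\le\exp\big(-|\alpha|LY/2+4C_*\alpha^2nL\tau\big)=e^{-2A\ell}.$$

The stationary chain visits $\mathcal B$ by time $\tau$ with probability at most $(1+N\tau)\pi(\mathcal B)\le e^{-cn/K^4}$. Since $F\le e^{A\ell}$,

$$\Pr\big[y(X_t)\notin[Y/2,4Y)\big]\le3e^{-A\ell}\qquad\text{for each }t\le\tau.\tag{17}$$

*Step 2: the density bound improves.* We have $\mathrm{Ent}(F)\le A\ell$. By (1), some $t\in(0,\tau]$ satisfies $\mathcal E(F_t,\log F_t)\le A\ell/\tau$.

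Let $\rho$ be the law of $(\omega,\sigma)$ reweighted by $F_t$, and put $G=\mathrm E_\sigma F_t$. By (2) and (3), $\mathrm E_\rho\log(F_t/G)\le2A\ell/\tau$. The negative part of $\log(F_t/G)$ has $\rho$-mean at most $1$. So Markov's inequality gives

$$\rho(F_t>e^\ell G)=O(A^2/L).$$

Consider the event that $\sigma$ is not good or $|y-\mathrm E_\sigma y|\ge Y$. Its $\rho$-probability is at most

$$e^{A\ell}\big(e^{-cn/K^4}+2e^{-cL\ell}\big)=o(1/L).$$

Outside this event and the one in (17), we have $\mathrm E_\sigma y\le5Y$. Then $n\theta^2\lesssim Y$ by Lemma 10(a). By symmetry and Lemma 3, $G\le1/\mu(a)\le e^{C\ell}$ there. Hence

$$\rho(F_t>e^{C_1\ell})=O(A^2/L),$$

where $C_1$ does not depend on $A$.

The function $P_{\tau-t}\big(F_t\mathbf 1[F_t\le e^{C_1\ell}]\big)$ is symmetric and at most $\min\{F_\tau,e^{C_1\ell}\}$. Its mass is $1-O(A^2/L)$. Restrict it to $S(Y/2)$, $S(Y)$ and $S(2Y)$, and discard any piece of mass below $1/L$. By (17), this loses mass $O(1/L)$.

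After normalization, each remaining piece is at most $Le^{C_1\ell}$. If $A\ge8C_1$, this is at most $e^{A(Y/2)^2/n}$, as required. ∎

*Proof of Theorem 2.* Choose $a$ with $n\theta^2\asymp nK^{-7/2}$. By Lemma 10, given this $a$, the variable $y$ is within a factor $2$ of its mean with probability $1-o(1)$. So some $Y_0\asymp nK^{-7/2}$ satisfies

$$\pi(S(Y_0))\ge\mu(a)/4\ge e^{-CY_0^2/n}.$$

Fix $A$ so large that Lemma 11 holds and the density of $\pi(\cdot\mid S(Y_0))$ lies in $\mathcal D(Y_0)$.

Start the chain from this law and apply Lemma 11 $J=\lfloor c'L\rfloor$ times. Choose $c'$ so small that $2^J\le K^{1/4}$ and the total weight lost is at most $1/10$. All scales that occur then lie in $[n/K^4,n/K^3]$. At time $J\tau\asymp\log^2n$, we have $y\gtrsim nK^{-15/4}$ with probability at least $9/10$.

Under $\pi$, Lemmas 3 and 10 give $y\lesssim nK^{-4}$ with probability $1-o(1)$. The distance from $\pi$ at time $J\tau$ is therefore at least $9/10-o(1)$. By then the chain has made at least $NJ\tau/2$ steps, with probability $1-o(1)$. Since the distance is nonincreasing in the number of steps, $t_{mix}\gtrsim n^2\log^2n$.

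Finally, let $|\lambda-2|\le n^{-1/2}$ and take $\eta=1/4$. Then $\theta_0\asymp n^{-1/4}$. Lemma 3(a,c) gives $\mu(a)\gtrsim n^{-3/4}$ whenever $|\theta|\le2n^{-1/4}$. So, for each fixed $\varepsilon>0$, both $\{|\theta|\le\varepsilon n^{-1/4}\}$ and $\{n^{-1/4}\le|\theta|\le2n^{-1/4}\}$ have probability bounded below.

For small $\varepsilon$, Lemma 10(a) shows that the values of $\mathrm E_\sigma y$ on these two events differ by at least $c\sqrt n$. Hence $\mathrm{Var}\,\Phi\gtrsim nL^2$. On the other hand,

$$\mathcal E(\Phi)\le\mathrm E\Gamma_\Phi\lesssim nL+nK\pi(\mathcal B)\lesssim nL.$$

The continuous-time spectral gap is thus $O(1/L)$, and $t_{rel}\gtrsim n^2\log n$. ∎

## 4 Contributions

For $q=2$ and $p=\Theta(1/n)$, we showed that the mean field heat-bath dynamics mixes in $O(n^2\log^2n)$ steps, uniformly through the phase transition. This establishes the conjecture of [3] in that regime.

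At the critical point we determined the mixing time and the relaxation time up to constant factors. The critical slowdown of the local chain is a single logarithm, whereas that of the Swendsen–Wang dynamics is $n^{1/4}$.

The main new ingredients are the covariance bound of Lemma 6 and the slow observable built from the square roots of the component sizes. The first limits the slowdown to a logarithm, and the second shows that this logarithm is present.
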